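\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Coincidence of forward and backward solutions]{Coincidence of forward and backward solutions in Hamilton-Jacobi equations with Lipschitz or state-independent convex Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when forward and backward viscosity solutions that agree at the initial and the terminal time must agree in between. For convex Hamiltonians $H(x,p)$ satisfying the usual Lipschitz conditions of optimal control, this holds for all continuous data and all horizons if and only if the control system is one-dimensional, in the sense of a Frobenius-type condition, and homotopic minimizers are homotopic through minimizers. This answers a question of Misztela and Plaskacz. For an arbitrary finite convex $H(p)$ and Lipschitz data, it holds if and only if, up to an affine term, $H$ is a quadratic form or a function of one linear form.

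\medskip
\noindent\textbf{Keywords.} Hamilton-Jacobi equations, forward and backward viscosity solutions, bilateral solutions, Bolza problem, differential inclusions.

\medskip
\noindent\textbf{Mathematics Subject Classification.} 35F21, 49L25, 49N45, 34A60.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $u$ be the (forward) viscosity solution of the Hamilton-Jacobi equation
\begin{equation}\label{HJ}
\partial_t u+H(x,\nabla_x u)=0\quad\text{in}\quad(0,T)\times\R^n
\end{equation}
with $u(0,\cdot)=g_0$, and let $w$ be the backward viscosity solution of \eqref{HJ} with $w(T,\cdot)=u(T,\cdot)$. Here ``backward'' means that $-w(T-t,x)$ is a viscosity solution for the Hamiltonian $H(x,-p)$. The function $g_0$ is called \emph{reconstructible in time $T$} if $w(0,\cdot)=g_0$. Misztela and Plaskacz \cite{MP} described the reconstructible functions under the assumption that, for some $M\geq0$ and all $x,y,p,q\in\R^n$,
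\begin{equation}\label{A}\tag{A}
\left\{\begin{array}{l}
H(x,\cdot)\ \text{is convex},\\
|H(x,p)-H(x,q)|\leq M(1+|x|)\,|p-q|,\\
|H(x,p)-H(y,p)|\leq M(1+|p|)\,|x-y|.
\end{array}\right.
\end{equation}
They asked whether reconstructibility of $g_0$ implies $u=w$ in the whole strip, that is, whether $u$ is a bilateral solution in the sense of \cite{BCD}. They proved this when $n=1$ and $H$ is positively homogeneous in $p$, and also for convex $g_0$ when $H$ is concave in $x$. They found a counterexample for a discrete analogue and left the question for \eqref{HJ} open. We determine all Hamiltonians satisfying \eqref{A} for which the answer is positive.

\begin{Def}
A Hamiltonian is \emph{bilateral} for continuous [Lipschitz] data if $u=w$ on $[0,T]\times\R^n$ for every $T>0$ and every continuous [Lipschitz] function $g_0$ that is reconstructible in time $T$.
\end{Def}

The property fails already for the eikonal equation in the plane.

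\begin{Ex}
Let $n=2$, $H(p)=|p|$, $T=2$ and $S=\{(-1,0),(1,0)\}$. Put
$$g_T(y)=\max\{0,\dist(y,S)-2\},\qquad g_0(x)=\max\{g_T(y)\mid |y-x|\leq2\}.$$
Then $g_0$ is reconstructible and $u(T,\cdot)=g_T$. A closed disc of radius $2$ lies in $\{g_T=0\}$ only if its centre belongs to $S$. Hence $g_0>0$ outside $S$ and $u(\frac12,0)>0$. On the other hand $g_T(y)=0$ for $|y|\leq\frac32$, so $w(\frac12,0)=0$.
\end{Ex}

The general answer is stated in terms of the control problem associated with $H$. Let
$$L(x,v)=\sup_{p\in\R^n}\{\langle v,p\rangle-H(x,p)\},\qquad G(x)=\overline{\dom L(x,\cdot)}.$$
Under \eqref{A} the map $G$ is Lipschitz and has nonempty compact convex values. A \emph{trajectory} is an absolutely continuous solution of $\dot\gamma\in G(\gamma)$. Its action is $J(\gamma)=\int L(\gamma,\dot\gamma)\,dt$. A \emph{minimizer} is a trajectory on an interval $[0,T]$ whose action is finite and minimal among the trajectories on $[0,T]$ with the same end points. A \emph{homotopy} is a continuous path in $C([0,T],\R^n)$ along which the end points stay fixed. Our main result is the following.

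\begin{Th}\label{main}
Assume that $H:\R^n\times\R^n\to\R$ satisfies \eqref{A}. Then $H$ is bilateral for continuous data if and only if the following three conditions hold.
\begin{enumerate}
\item[\textbf{(C1)}] Every $G(x)$ is a segment or a point: $G(x)=b(x)+[-1,1]\,a(x)$.
\item[\textbf{(C2)}] Let $\Phi_t$ be the flow of the Lipschitz field $b$. For every $t\in\R$ and almost every $x$, the vectors $D\Phi_t(x)\,a(x)$ and $a(\Phi_t(x))$ are linearly dependent.
\item[\textbf{(C3)}] Any two minimizers that are homotopic through trajectories are homotopic through minimizers.
\end{enumerate}
\end{Th}

The vector $a(x)$ is determined up to sign and may vanish. If $a$ and $b$ are smooth and $a$ has no zeros, then (C2) is the Frobenius condition that the Lie bracket $[a,b]$ be parallel to $a$.

\begin{Cor}\label{cor}
Assume \eqref{A} and consider continuous data.
\begin{enumerate}
\item[\textbf{(a)}] If $H$ is positively homogeneous in $p$ or concave in $x$, then it is bilateral if and only if \textup{(C1)} and \textup{(C2)} hold.
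\item[\textbf{(b)}] If $n=1$, then $H$ is bilateral if and only if, for every $T$, any two minimizers on $[0,T]$ with the same end points are homotopic through minimizers.
\item[\textbf{(c)}] If $n\geq2$ and $H(x,\cdot)$ is coercive or strictly convex for at least one $x$, then $H$ is not bilateral.
\end{enumerate}
\end{Cor}

\begin{Ex}
The Hamiltonian $|\langle a(x),p\rangle|$ is bilateral for every Lipschitz field $a$ on $\R^n$. The Hamiltonian $x_2p_1+|p_2|$ of the double integrator satisfies (C1) but not (C2). The same is true of $\langle b,p\rangle+|\langle a(x),p\rangle|$ with $b=(0,1)$ and $a(x)=(|x_2|,x_2)$, although here $[a,b]$ is parallel to $a$ wherever $a\neq0$.
\end{Ex}

\begin{Ex}
Let $n=1$ and $H(x,p)=|p|+|x|$. There are exactly two minimizers from $0$ to $0$, namely $\pm\min\{t,T-t\}$. So $H$ is not bilateral, and homogeneity cannot be omitted from the one-dimensional result of \cite{MP}.
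\end{Ex}

For Hamiltonians independent of $x$ we need no assumption on growth or smoothness. One more family then appears.

\begin{Th}\label{main2}
A convex function $H:\R^n\to\R$ is bilateral for Lipschitz data if and only if it is a polynomial of degree at most two, or
$$H(p)=h(\langle a,p\rangle)+\langle b,p\rangle$$
for some $a,b\in\R^n$ and a convex function $h:\R\to\R$.
\end{Th}

Barron, Cannarsa, Jensen and Sinestrari \cite{BCJS} proposed the principle that a solution whose initial function is recovered by solving backward is of class $C^1$. They established it in several cases and showed by an example that it can fail. Theorem \ref{main2} gives its exact range among strictly convex Hamiltonians $H(p)$ in several variables.

\begin{Cor}\label{cor2}
Let $n\geq2$, $T>0$, and let $H:\R^n\to\R$ be strictly convex. Every Lipschitz function reconstructible in time $T$ generates a solution of class $C^1$ in $(0,T)\times\R^n$ if and only if $H$ is a quadratic polynomial.
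\end{Cor}

The sufficiency part of Theorem \ref{main2} is essentially known, at least for smooth strictly convex $H$ (compare \cite{BCJS,CP}); the new part is the necessity. Quadratic and one-dimensional Hamiltonians are also those for which Esteve and Zuazua \cite{EZ} described reachable targets by a differential inequality. Compositions of the forward and backward operators for Tonelli Hamiltonians are studied in \cite{CCH}. Colombo, Perrollaz and Sylla \cite{CPS} constructed a one-dimensional example with $H=p^2/2+V(x)$ in which a reconstructible datum develops a shock. Condition (C3) excludes the mechanism behind their example. Superlinear Hamiltonians that depend on $x$ are not covered by our theorems.

In Section \ref{s-pre} we pass from the Bolza problem to a Mayer problem. In Section \ref{s-obs} we construct an obstruction to $u=w$ from planar convex sets and show that it is stable under perturbations. Theorem \ref{main} is proved in Section \ref{s-main}, and Theorem \ref{main2} in Section \ref{s-hp}.

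\section{Preliminaries on value functions and reachable sets}\label{s-pre}

\noindent Assume \eqref{A}. The support function of $G(x)$ is $H_\infty(x,p)=\lim_{\lambda\to\infty}\lambda^{-1}H(x,\lambda p)$; see \cite[Thm.~13.3]{R}. Therefore $G$ is $M$-Lipschitz in the Hausdorff distance $d_H$. For $t\in\R$ let $R_t(x)$ be the set of points $\gamma(t)$, where $\gamma$ is a trajectory with $\gamma(0)=x$. The map $R_t$ is Lipschitz and compact-valued, and the trajectories on $[0,T]$ that meet a given compact set form a compact subset of $C([0,T],\R^n)$; see \cite{AC}. On such a set $J$ is bounded below and lower semicontinuous, being the supremum of $\int[\langle p,\dot\gamma\rangle-H(\gamma,p)]\,dt$ over bounded measurable $p(\cdot)$.

The forward and backward operators are defined, with $\gamma$ ranging over trajectories on $[0,t]$, by
\begin{align*}
F_tg(y)&=\inf\{g(\gamma(0))+J(\gamma)\mid\gamma(t)=y\},\\
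B_tg(x)&=\sup\{g(\gamma(t))-J(\gamma)\mid\gamma(0)=x\}.
\end{align*}
We use the following facts from \cite[Sects.~2--4]{MP}.

\begin{Th}\label{known}
Assume \eqref{A} and let $g$ be continuous. Both extrema above are attained. The functions $F_tg(x)$ and $B_{T-t}g(x)$ are the unique continuous forward and backward viscosity solutions of \eqref{HJ} with initial, respectively terminal, function $g$. The comparison principle holds for continuous sub- and supersolutions. Moreover $B_TF_Tg\leq g$ and $F_TB_TF_Tg=F_Tg$.
\end{Th}

Call $(g_0,g_T)$ a \emph{conjugate pair} if $g_T=F_Tg_0$ and $g_0=B_Tg_T$. The conjugate pairs are exactly the pairs $(B_TF_Tf,F_Tf)$. So $H$ is bilateral if and only if
\begin{equation}\label{id}
F_tB_TF_Tf=B_{T-t}F_Tf\quad\text{for all }0<t<T
\end{equation}
and all $f$ in the class of data. For a conjugate pair and a trajectory $\gamma$ on $[0,T]$ we have
\begin{equation}\label{defect}
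g_0(\gamma(0))+J(\gamma)-g_T(\gamma(T))\geq0 .
\end{equation}
As in weak KAM theory, $\gamma$ is called \emph{calibrated} if equality holds. Calibrated trajectories are minimizers and form a closed set. Every point is the initial point of one of them and the terminal point of one of them. A minimizer with the same end points as a calibrated trajectory is calibrated. Finally, $u(t,z)-w(t,z)$ is the minimum of the left side of \eqref{defect} subject to $\gamma(t)=z$. Hence
\begin{equation}\label{cal}
u(t,z)=w(t,z)\iff\text{some calibrated trajectory passes through }(t,z).
\end{equation}

Let $G$ be any Lipschitz map with nonempty compact convex values. The operators of its Mayer problem are
$$F_t^\infty g(y)=\min_{R_{-t}(y)}g,\qquad B_t^\infty g(x)=\max_{R_t(x)}g .$$
They preserve Lipschitz continuity. We say that \emph{$G$ is bilateral} if they satisfy \eqref{id} for all Lipschitz $f$.

\begin{Lem}\label{recession}
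If $H$ satisfies \eqref{A} and is bilateral for continuous data, then its map $G$ is bilateral.
\end{Lem}

\begin{proof}
For $\lambda\geq1$ the Hamiltonians $H_\lambda(x,p)=\lambda^{-1}H(x,\lambda p)$ satisfy \eqref{A} with the same $M$, so they converge to $H_\infty$ locally uniformly. Their operators $F^\lambda_tf=\lambda^{-1}F_t(\lambda f)$ and $B^\lambda_tf=\lambda^{-1}B_t(\lambda f)$ satisfy \eqref{id}.

Let $f$ be Lipschitz and let $k$ be a common Lipschitz constant of $F^\infty_tf$, $t\leq T$. For $|p|\leq k$ the functions $H_\lambda$ grow at most linearly in $x$, uniformly in $\lambda$. Thus $|H_\lambda-H_\infty|\leq\varepsilon_\lambda(1+|x|^2)$ for such $p$, where $\varepsilon_\lambda\to0$. By \eqref{A}, the functions
$$F^\infty_tf(x)\pm\varepsilon_\lambda\exp((3M+1)t)\,(1+|x|^2)$$
are a supersolution and a subsolution for $H_\lambda$. By comparison, $F_t^\lambda f\to F_t^\infty f$ locally uniformly. Since $|F_t^\lambda f'-F_t^\lambda f|(y)\leq\max_{R_{-t}(y)}|f'-f|$, we also have $F_t^\lambda f_\lambda\to F_t^\infty f$ whenever continuous functions $f_\lambda$ tend to $f$ locally uniformly. By reversal of time the same holds for $B_t^\lambda$. So we can pass to the limit in \eqref{id}.
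\end{proof}

\section{A general obstruction}\label{s-obs}

\noindent We first express \eqref{id} in terms of reachable sets.

\begin{Lem}\label{sets}
Let $G$ be bilateral, $0<t<T$ and $z\in\R^n$. If compact sets $A,A'$ satisfy $R_{T-t}(z)\subset R_T(A)$ and $R_{-t}(z)\subset R_{-T}(A')$, then $R_T(A)\cap A'\neq\emptyset$.
\end{Lem}

\begin{proof}
Let $f=\dist(\cdot,A)$. The nonnegative function $F^\infty_Tf$ vanishes exactly on $R_T(A)$, so $B^\infty_{T-t}F^\infty_Tf(z)=0$. By \eqref{id} there is $x\in R_{-t}(z)$ with $B^\infty_TF^\infty_Tf(x)=0$, that is, $R_T(x)\subset R_T(A)$. By assumption $R_T(x)$ meets $A'$.
\end{proof}

The next definition describes the failure of this conclusion for a planar system whose displacements before and after time $t$ fill the sets $K_1$ and $K_2$. Sums and differences of sets are taken elementwise.

\begin{Def}
Let $K_1,K_2\subset\R^2$ be nonempty compact convex sets and $K=K_1+K_2$. The pair $(K_1,K_2)$ is \emph{obstructed} if there are compact sets $A,A'$ with
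\begin{equation}\label{obs}
K_2\subset A+K,\qquad -K_1\subset A'-K,\qquad (A+K)\cap A'=\emptyset .
\end{equation}
\end{Def}

The property is preserved by linear isomorphisms, by translations of $K_1$ or $K_2$, and by the exchange $(K_1,K_2)\mapsto(-K_2,-K_1)$.

\begin{Lem}\label{planar}
Suppose that $K$ has interior points and that neither $K_1$ nor $K_2$ is a point. If $K_1=K_2$, or if both sets are symmetric about $0$, then $(K_1,K_2)$ is obstructed.
\end{Lem}

\begin{proof}
It suffices to find a finite set $S$ such that
\begin{equation}\label{S}
K_2\subset K-S\qquad\text{and}\qquad K-x\not\subset K-S\ \text{ for every }x\in K_1 .
\end{equation}
Indeed, then $\delta=\min_{x\in K_1}\max_{y\in K-x}\dist(y,K-S)$ is positive, and \eqref{obs} holds with $A=-S$ and $A'=\{y\in K-K_1\mid\dist(y,K-S)\geq\delta\}$.

First let $K_1=K_2$ be a triangle. We identify the plane with $\{x\in\R^3\mid x_1+x_2+x_3=0\}$ and may assume that $K_1=\{\max_ix_i\leq1\}$, so that $K=\{\max_ix_i\leq2\}$. Take
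$$S=\{(2,1,-3),\ (-3,2,1),\ (1,-3,2)\}.$$
Let $x\in K_1$. By cyclic symmetry we may assume $x_1\leq0$. Then $x+(2,1,-3)\in K$, which gives the first part of \eqref{S}. If $(2,2,-4)-x\in K-s$, then $s_1\leq x_1\leq0$ and $s_2\leq x_2\leq1$. No $s\in S$ satisfies these inequalities, which gives the second part.

In the remaining cases we shall find points $s,s'\notin\inter K_1$ with
\begin{equation}\label{two}
K_2\subset(\inter K-s)\cup(\inter K-s').
\end{equation}
Let us see that this is enough. Condition \eqref{two} is open, and $\partial K$ contains segments of at most countably many directions. After a perturbation, $s$ and $s'$ are distinct points outside $K_1$, and no segment in $\partial K$ is parallel to $s-s'$. Put $S=\{s,s'\}$ and let $\nu\neq0$ be orthogonal to $s-s'$. The function $\langle\nu,\cdot\rangle$ has a unique maximum point $q$ on $K$. If $K-x\subset K-S$, comparison of its maxima and minima on the two sets gives $\langle\nu,x\rangle=\langle\nu,s\rangle$. Then $q-x\in q-S$, so $x\in S$ and $x\notin K_1$. Thus \eqref{S} holds.

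If both sets are segments, we may assume $K_1=[-1,1]\times\{0\}$ and $K_2=\{0\}\times[-1,1]$, and we take $s=-s'=(0,\frac12)$. Otherwise, after the exchange if necessary, $K_1$ has interior points. Call a point of $\partial K_1$ smooth if it has only one outer unit normal; such points are dense in $\partial K_1$. Let $s,s'$ be smooth points with normals $\nu,\nu'$, and let $K_2(\nu)$ be the face of $K_2$ on which $\langle\nu,\cdot\rangle$ is maximal. If $y\in K_2$ and $y+s\in\partial K$, then a normal to $K$ at $y+s$ is normal to $K_1$ at $s$ and to $K_2$ at $y$, so $y\in K_2(\nu)$. Hence \eqref{two} holds as soon as $K_2(\nu)\cap K_2(\nu')=\emptyset$.

In the symmetric case we choose $s$ so that $\langle\nu,\cdot\rangle$ is not constant on $K_2$, and put $s'=-s$. This is possible because the normals at smooth points span $\R^2$. Finally, suppose that $K_1=K_2$ is not a triangle. If $K_1(\nu)=\{s\}$ for some smooth point $s$, any other smooth point can serve as $s'$. If there is no such point, the edges of $K_1$ are dense in $\partial K_1$, so there are at least four of them. Two of them are then disjoint, and we take their midpoints.
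\end{proof}

We now transfer the obstruction to nonlinear systems. Fix $t_0<t_1<t_2$ and $z\in\R^n$. A \emph{move} consists in following a trajectory forward or backward in time within $[t_0,t_2]$. Let $N(t)$ be the set of $x$ such that $(t,x)$ can be reached from $(t_1,z)$ in at most three moves. By a \emph{planar model with error $\varepsilon$} we mean a map $\pi:[t_0,t_2]\times\R^n\to\R^2$, polynomial in $x$ with coefficients Lipschitz in $t$, together with a continuous map $E:[t_0,t_2]\leadsto\R^2$ with nonempty compact convex values, such that
$$d_H\big(\partial_t\pi(t,x)+D_x\pi(t,x)G(x),\,E(t)\big)\leq m(t)\quad\text{for a.e. $t$ and all }x\in N(t),$$
where $\int_{t_0}^{t_2}m\,dt\leq\varepsilon$. The \emph{displacement sets} of the model are the Aumann integrals $\int_{t_0}^{t_1}E\,dt$ and $\int_{t_1}^{t_2}E\,dt$.

\begin{Prop}\label{transfer}
Suppose that $G$ has a sequence of planar models, possibly with varying $t_0,t_1,t_2,z$, whose errors tend to zero and whose displacement sets converge to an obstructed pair $(K_1,K_2)$. Then $G$ is not bilateral.
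\end{Prop}

\begin{proof}
Take $A,A'$ as in \eqref{obs} and $\varepsilon>0$ with $15\varepsilon<\dist(A+K,A')$. Choose a model with error $\varepsilon$ whose displacement sets are within $\varepsilon$ of $K_1$ and $K_2$. Write $\pi_i=\pi(t_i,\cdot)$ and $R_{ij}=R_{t_j-t_i}$, and normalize $\pi_1(z)=0$. Put $K_{01}=K_1$, $K_{12}=K_2$, $K_{02}=K$ and $K_{ji}=-K_{ij}$. If $(t_i,x)$ can be reached in at most two moves, then
\begin{equation}\label{approx}
d_H\big(\pi_j(R_{ij}(x)),\,\pi_i(x)+K_{ij}\big)\leq3\varepsilon .
\end{equation}
Indeed, along every trajectory through $(t_i,x)$ the derivative of $\pi$ is within $m(t)$ of $E(t)$. Conversely, let $e(\cdot)$ be a measurable selection of $E$. The velocities $v\in G(y)$ minimizing $|\partial_t\pi(t,y)+D_x\pi(t,y)v-e(t)|$ form a nonempty compact convex set, which is measurable in $t$, upper semicontinuous in $y$ and of linear growth. The corresponding inclusion has a solution through $(t_i,x)$; see \cite[\S5]{D}. Along it the derivative of $\pi$ is within $m(t)$ of $e(t)$. This proves \eqref{approx}.

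Consider the compact sets
\begin{align*}
\tilde A&=\{x\in R_{20}(R_{12}(z))\mid\dist(\pi_0(x),A)\leq6\varepsilon\},\\
\tilde A'&=\{y\in R_{02}(R_{10}(z))\mid\dist(\pi_2(y),A')\leq6\varepsilon\}.
\end{align*}
If $y\in R_{12}(z)$, then $\pi_2(y)$ is within $3\varepsilon$ of $K_2\subset A+K$. A second application of \eqref{approx} shows that $R_{20}(y)$ meets $\tilde A$. Thus $R_{12}(z)\subset R_{02}(\tilde A)$. In the same way $R_{10}(z)\subset R_{20}(\tilde A')$. If $G$ were bilateral, Lemma \ref{sets} would give $x\in\tilde A$ and $y\in\tilde A'\cap R_{02}(x)$. By \eqref{approx} we would get $\dist(A+K,A')\leq15\varepsilon$, a contradiction.
\end{proof}

\section{Proof of the main result}\label{s-main}

\noindent In Subsection \ref{s-nec} we deduce (C1) and (C2) from the obstruction. In Subsection \ref{s-fol} we show that these conditions split the control problem into one-dimensional problems. In Subsection \ref{s-c3} we show that $H$ is then bilateral exactly when (C3) holds.

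\subsection{Necessity of (C1) and (C2)}\label{s-nec}

\begin{Prop}\label{nec}
A bilateral map $G$ satisfies \textup{(C1)} and \textup{(C2)}.
\end{Prop}

\begin{proof}
\emph{Step 1: condition \textup{(C1)}.} Suppose that $\dim G(z)\geq2$. Choose a linear map $P:\R^n\to\R^2$ such that $PG(z)$ has interior points. Take $(t_0,t_1,t_2)=(-h,0,h)$, $\pi=P(x-z)/h$ and $E=PG(z)/h$. Since $|x-z|=O(h)$ on $N(t)$, this model has error $O(h)$. Both displacement sets equal $PG(z)$. This contradicts Lemma \ref{planar} and Proposition \ref{transfer}.

So $G(x)=b(x)+[-1,1]a(x)$. The odd and even parts of its support function are $\langle b(x),p\rangle$ and $|\langle a(x),p\rangle|$. Hence $b$, $|a|$ and $[-1,1]a$ are Lipschitz. Near each point of the open set $\Omega=\{a\neq0\}$ we can choose the sign so that $a$ is Lipschitz.

\smallskip
\emph{Step 2: the bracket.} Let $a$ and $b$ be differentiable at $z\in\Omega$, with values $a_0,b_0$ and derivatives $a',b'$. We claim that $b'a_0-a'b_0$ is parallel to $a_0$. We use the anisotropic rescaling familiar from nilpotent approximation of control systems. If the claim fails, there are linear forms $\lambda,\mu$ with $\lambda(a_0)=1$, $\mu(a_0)=0$ and $\mu(b'a_0-a'b_0)=1$. Translate $z$ to $0$ and put
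$$\sigma=\lambda(x-tb_0),\qquad
\rho=\mu\Big(tb_0+\frac{t^2}2b'b_0+t\sigma\,b'a_0+\frac{\sigma^2}2a'a_0-x\Big).$$
Take again the times $(-h,0,h)$. On $N(t)$ we have $\sigma=O(h)$ and $x=tb_0+\sigma a_0+O(h^2)$. For the velocity $v=b(x)+\alpha a(x)$, $|\alpha|\leq1$, this gives
$$\mu(v)=\mu(b_0+tb'b_0+\sigma b'a_0+\alpha t\,a'b_0+\alpha\sigma\,a'a_0)+o(h).$$
So the derivatives of $\sigma$ and $\rho$ in the direction $(1,v)$ are $\alpha+O(h)$ and $\alpha t+o(h)$, uniformly in $t,x,\alpha$. Thus $\pi=(\sigma/h,\rho/h^2)$ and $E(t)=[-1,1](1/h,t/h^2)$ form a model with error $o(1)$. Its displacement sets are the integrals of $[-1,1](1,s)$ over $s\in[-1,0]$ and $s\in[0,1]$. They are symmetric and have interior points, which is again a contradiction.

\smallskip
\emph{Step 3: passing through the zeros of $a$.} The maps $\Phi_t$ are bi-Lipschitz. By the theorems of Rademacher and Fubini, almost every $x_0$ has the following property: for a.e. $t$, the functions $b$ and $|a|$ are differentiable at $\gamma(t)=\Phi_t(x_0)$, and so is $a$ if $\gamma(t)\in\Omega$. Fix such a point. Let $X(t)$ solve $\dot X=Db(\gamma)X$, $X(0)=\mathrm{Id}$. Gronwall's lemma and dominated convergence give $D\Phi_t(x_0)=X(t)$. Put
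$$e(t)=X(t)^{-1}a(\gamma(t)).$$
Up to sign this is a continuous function, and (C2) follows if all its values lie on one line through $0$. On an interval without zeros of $e$ its direction is constant, because $\dot e=X^{-1}(Da\,b-Db\,a)(\gamma)$ is parallel to $e$ by Step 2.

For a compact interval $I$ define
$$\ell(I)=\int_I|e|\,dt,\qquad\theta(I)=\min_V\int_I\dist(e,V)\,dt,$$
where $V$ ranges over the lines through $0$. Suppose that $\theta(I)>0$ for some $I$. Divide $I$ into $k\geq2$ consecutive intervals $I_j$ with $\ell(I_j)=\ell(I)/k$. For $j<k$ put $I'_j=I_j\cup I_{j+1}$ and $\theta_j=\theta(I'_j)$, and let $V_j$ be an optimal line for $I'_j$. Put $\Theta=\sum_j\theta_j$. The sine $d$ of the angle between lines is a metric, and $\dist(e,V)=|e|\,d(\R e,V)$. Integrating the triangle inequality over $I_{j+1}$ we get
$$d(V_j,V_{j+1})\,\ell(I)/k\leq\theta_j+\theta_{j+1}.$$
Hence $d(V_1,V_j)\leq2k\Theta/\ell(I)$ for all $j$. Using $V_1$ in the definition of $\theta(I)$ we obtain
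\begin{equation}\label{lower}
\theta(I)\leq(2k+1)\,\Theta .
\end{equation}

We compare $\Theta$ with the error of linearization along $\gamma$. Every trajectory $x(\cdot)$ satisfies $|\dot x-\dot\gamma|\leq M|x-\gamma|+|a(\gamma)|$, where $M$ is the Lipschitz constant of $G$. If $[t_0,t_2]=I'_j$ and $z=\gamma(t_1)$, Gronwall's lemma therefore gives $|x-\gamma(t)|\leq C/k$ on $N(t)$, with $C$ independent of $k,j,t_1$. For $\bar\pi(t,x)=X(t)^{-1}(x-\gamma(t))$ we have
$$\partial_t\bar\pi+D_x\bar\pi\,G(x)=X^{-1}\big(b(x)-b(\gamma)-Db(\gamma)(x-\gamma)+[-1,1]a(x)\big).$$
Let $m_k(t)$ be the largest Hausdorff distance between this set and $[-1,1]e(t)$ over $|x-\gamma(t)|\leq C/k$. The functions $km_k$ are uniformly bounded on $I$. They tend to zero at almost every zero of $e$, since the derivative of $|a|$ vanishes at any zero at which it exists.

Let $U_k$ be the union of those $I'_j$ for which $\theta_j>0$. Each of them contains a zero of $e$ and satisfies $\ell(I'_j)=2\ell(I)/k$. So a point with $e(t)\neq0$ lies outside $U_k$ for large $k$. Put $\varepsilon_j=\int_{I'_j}m_k\,dt$. By dominated convergence,
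$$\sum_{\theta_j>0}\varepsilon_j\leq2\int_{U_k}m_k\,dt=o(1/k).$$
In view of \eqref{lower} we can select $j=j(k)$ with $\theta_j>0$ and $\varepsilon_j/\theta_j\to0$.

The symmetric convex set $Z=\int_{I'_j}[-1,1]e\,dt$ has the support function $\int_{I'_j}|\langle e,\cdot\rangle|\,dt$. By John's theorem there is a centred ellipsoid $\mathcal E$, possibly degenerate, with $\mathcal E\subset Z\subset\sqrt n\,\mathcal E$. Choose orthonormal coordinates along its semi-axes $s_1\geq s_2\geq\dots$. Then
$$\theta_j\leq\sum_{i\geq2}\int_{I'_j}|e_i|\,dt\leq n^{3/2}s_2 .$$
Put $Px=(x_1/s_1,x_2/s_2)$. The model $\pi=P\bar\pi$, $E=[-1,1]Pe$ on $I'_j$ has error $n^{3/2}\varepsilon_j/\theta_j\to0$. Choose $t_1$ so that its two displacement sets have equal diameters. They are symmetric, and their sum $PZ$ lies between the discs of radii $1$ and $\sqrt n$. Along a subsequence they converge to a pair satisfying the assumptions of Lemma \ref{planar}. This contradicts Proposition \ref{transfer}. Hence $\theta(I)=0$ for every $I$, and (C2) follows.
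\end{proof}

\subsection{Reduction to one-dimensional problems}\label{s-fol}
Assume (C1) and (C2). Put $\Omega=\{a\neq0\}$ and $\Omega^*=\bigcup_{t\in\R}\Phi_t(\Omega)$. Along an orbit of $\Phi$ outside $\Omega^*$ we have $G=\{b\}$. By Gronwall's lemma, this orbit is the only trajectory through any of its points. Consequently a trajectory that meets $\Omega^*$ stays in $\Omega^*$.

We construct a foliation of $\Omega^*$ by curves. Frobenius theorems for Lipschitz distributions of constant rank are known \cite{Ra}, but here the rank may drop, so we argue directly. By the Lipschitz flow-box theorem \cite{CB}, the set $\Omega$ is covered by open sets $O$ with bi-Lipschitz charts $(\varphi,\psi)$ onto products of an interval and a ball in $\R^{n-1}$, in which the flow of $a$ is the translation of the first coordinate. If $O,O'$ are two such sets and $t\in\R$, then
\begin{equation}\label{inv}
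\psi'\circ\Phi_t\ \text{ is locally constant along the integral curves of $a$ in }O\cap\Phi_{-t}(O').
\end{equation}
Indeed, $\psi'$ is Lipschitz and has zero derivative in the direction $a$ at every point. By (C2) the same holds almost everywhere for $\psi'\circ\Phi_t$. In the chart of $O$ this is a Lipschitz function whose first partial derivative vanishes almost everywhere, which gives \eqref{inv}.

By \eqref{inv}, the charts $(\varphi,\psi)\circ\Phi_r$, $r\in\R$, define a topological foliation of $\Omega^*$. Its plaques are the level sets of the maps $\psi\circ\Phi_r$. Each leaf, with its own topology, is a line or a circle.

Let $\gamma$ be a trajectory in $\Omega^*$ and put $\hat\gamma(t)=\Phi_{-t}(\gamma(t))$. For a.e. $t$ there is $\alpha\in[-1,1]$ such that
$$\hat\gamma(t+h)=\Phi_{-t}\big(\gamma(t)+h\alpha\,a(\gamma(t))+o(h)\big).$$
By \eqref{inv}, each locally Lipschitz function $\psi\circ\Phi_r\circ\hat\gamma$ has zero derivative almost everywhere. So $\hat\gamma$ stays in one plaque as long as it stays in one chart, and it is a continuous path in a leaf.

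Fix a leaf and its universal covering $q$, defined on $\R$. We call a continuous function $\xi:[0,T]\to\R$ a \emph{lift} if $\gamma_\xi(t)=\Phi_t(q(\xi(t)))$ is a trajectory. Constant functions are lifts. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

\begin{Lem}\label{lifts}
\textbf{\textup{(a)}} A trajectory with $\gamma(t_0)=\Phi_{t_0}(q(s))$ has a unique lift with $\xi(t_0)=s$. This lift depends continuously on $(\gamma,s)$. In particular, the lifts with $\xi(t_0)$ in a given compact set form a compact subset of $C([0,T],\R)$.

\textbf{\textup{(b)}} If $\xi,\eta$ are lifts, so are $\xi\vee\eta$ and $\xi\wedge\eta$. If $\gamma_\xi,\gamma_\eta$ are calibrated for a conjugate pair, so are $\gamma_{\xi\vee\eta}$ and $\gamma_{\xi\wedge\eta}$.
\end{Lem}

\begin{proof}
(a) Existence and uniqueness follow by lifting the path $\hat\gamma$. Let $(\gamma_k,s_k)\to(\gamma,s)$. Consider a compact time interval containing $t_0$ on which $\hat\gamma$ stays in one chart. The map $q$ is a homeomorphism of an open interval around $s$ onto the plaque through $q(s)$. For large $k$ the point $s_k$ belongs to this interval and $\hat\gamma_k$ stays in the chart, hence in the same plaque. So the lifts converge uniformly on the time interval considered. Finitely many such steps cover $[0,T]$. Compactness now follows from the compactness of sets of trajectories.

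(b) Both new curves are Lipschitz. On the open set $\{\xi\neq\eta\}$ they agree locally with $\gamma_\xi$ and $\gamma_\eta$ in some order. Almost everywhere on $\{\xi=\eta\}$ all four velocities coincide. So the new curves are trajectories, and the sum of the left sides of \eqref{defect} is the same for the new pair as for the old one.
\end{proof}

Part (b) is the usual exchange argument of Aubry-Mather theory; see \cite{Ba}. It has the following consequence. If lifts $\xi\leq\eta$ agree at $0$ and at $T$, then
\begin{equation}\label{hom}
c\mapsto\xi\vee(c\wedge\eta),\qquad\min\xi\leq c\leq\max\eta,
\end{equation}
gives a homotopy from $\gamma_\xi$ to $\gamma_\eta$ through trajectories. We call a lift $\xi$ calibrated if $\gamma_\xi$ is calibrated.

\subsection{The role of (C3)}\label{s-c3}
The first half of the next proof extends the crossing argument of \cite[Thm.~5.4]{MP}.

\begin{Prop}\label{c3}
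Assume \eqref{A}, \textup{(C1)} and \textup{(C2)}. Then $H$ is bilateral for continuous data if and only if \textup{(C3)} holds.
\end{Prop}

\begin{proof}
\emph{Sufficiency.} Fix a conjugate pair and a point $(t_0,z)$. By \eqref{cal} we need a calibrated trajectory through this point. If $z\notin\Omega^*$, we take the calibrated trajectory starting at $\Phi_{-t_0}(z)$. Otherwise $z=\Phi_{t_0}(q(s_0))$ for some leaf and some $s_0$. Put
$$Y_\pm=\{\xi(0)\mid\xi\text{ is a calibrated lift and }\pm(\xi(t_0)-s_0)\geq0\}.$$
These sets cover $\R$, and they are closed by Lemma \ref{lifts}(a). To see that they are nonempty, note that the initial values of all lifts through $(t_0,s_0)$ form a bounded set containing $s_0$. A calibrated lift $\xi$ starting above this set satisfies $\xi(t_0)>s_0$, since otherwise $\xi\vee s_0$ would pass through $(t_0,s_0)$. Thus $Y_+\neq\emptyset$, and similarly $Y_-\neq\emptyset$.

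Since $\R$ is connected, there are calibrated lifts $\xi_\pm$ with $\xi_-(0)=\xi_+(0)$ and $\xi_-(t_0)\leq s_0\leq\xi_+(t_0)$. The same argument for terminal values gives calibrated lifts $\eta_\pm$ with $\eta_-(T)=\eta_+(T)$ and $\eta_-(t_0)\leq s_0\leq\eta_+(t_0)$. The calibrated lifts
$$\zeta_+=\xi_+\wedge\eta_+,\qquad\zeta_-=(\xi_-\vee\eta_-)\wedge\zeta_+$$
agree at both $0$ and $T$, and $\zeta_-(t_0)\leq s_0\leq\zeta_+(t_0)$. By \eqref{hom} and (C3), their trajectories are homotopic through minimizers. All these minimizers are calibrated. Their lifts starting at $\zeta_+(0)$ form a continuous path from $\zeta_-$ to $\zeta_+$, so one of them passes through $(t_0,s_0)$.

\smallskip
\emph{Necessity.} Let $\gamma_0,\gamma_1$ be distinct minimizers on $[0,T]$ from $x_0$ to $y_0$, homotopic through trajectories. Then $x_0\in\Omega^*$. Lift the homotopy with a fixed initial value. The terminal values vary continuously in a fibre of $q$, so they are constant. Hence $\gamma_0,\gamma_1$ have lifts $\xi_0,\xi_1$ that agree at $0$ and at $T$.

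Let $c(x)$ be the least action of a trajectory from $x$ to $y_0$ in time $T$, with $c(x)=+\infty$ if there is none. This function is lower semicontinuous and bounded below. So $\omega(r)=\sup_{|x-x_0|\leq r}(c(x_0)-c(x))$ is bounded and nondecreasing, and $\omega(0+)=0$. The function $f(x)=\int_1^2\omega(s|x-x_0|)\,ds$ is continuous, $f(x_0)=0$ and $f+c\geq c(x_0)$. For the conjugate pair $g_T=F_Tf$, $g_0=B_Tg_T$ we get $g_T(y_0)=c(x_0)$ and $g_0(x_0)\leq f(x_0)=0$. Therefore $\gamma_0$ and $\gamma_1$ are calibrated.

Let $\mathcal M$ be the compact set of calibrated lifts $\xi$ with $\xi_0\leq\xi\leq\xi_0\vee\xi_1$. Between any two distinct elements $\xi\leq\xi'$ of $\mathcal M$ there is a third one. Indeed, choose $(t,s)$ with $\xi(t)<s<\xi'(t)$. Since $H$ is bilateral, a calibrated lift $\eta$ passes through $(t,s)$, and we take $\xi\vee(\eta\wedge\xi')$.

Consider a maximal totally ordered subset of $\mathcal M$. It is closed and contains $\xi_0$ and $\xi_0\vee\xi_1$. The functional $\xi\mapsto\int_0^T\xi\,dt$ maps it homeomorphically onto a compact subset of $\R$. By maximality and the previous paragraph, this subset has no gaps. So we obtain a homotopy through minimizers from $\gamma_0$ to $\gamma_{\xi_0\vee\xi_1}$. The same argument applies to $\gamma_1$, and (C3) follows.
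\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $H$ is bilateral, then (C1) and (C2) hold by Lemma \ref{recession} and Proposition \ref{nec}. Both implications now follow from Proposition \ref{c3}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) If $H$ is positively homogeneous in $p$, every trajectory is a minimizer. If $H$ is concave in $x$, then $L$ is convex and the minimizers with given end points form a convex set. In both cases (C3) holds.

(b) For $n=1$ conditions (C1) and (C2) are automatic and the leaves are intervals. Two distinct trajectories with the same end points thus have lifts that agree at $0$ and $T$. By \eqref{hom}, both are homotopic to the trajectory given by the maximum of these lifts.

(c) Under (C1), the function $H(x,\cdot)$ is affine on every line orthogonal to $a(x)$.
\end{proof}

\section{Which Hamiltonians $H(p)$ are bilateral?}\label{s-hp}

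\noindent Let $H:\R^n\to\R$ be convex. Its Lagrangian $L$ is convex, lower semicontinuous and superlinear, and may take the value $+\infty$. For Lipschitz $g$ the Hopf-Lax formulas read
$$F_tg(y)=\min_v\{g(y-tv)+tL(v)\},\qquad B_tg(x)=\max_v\{g(x+tv)-tL(v)\}.$$
These operators preserve the Lipschitz bound $k$ of $g$, and the results depend only on the restriction of $H$ to $\{|p|\leq k\}$. This restriction extends to a Lipschitz convex function, so Theorem \ref{known}, \eqref{id} and \eqref{cal} apply to Lipschitz data. Identity \eqref{id} is preserved when we make an affine change of the variable $v$, add an affine function to $L$, or multiply $L$ by a positive constant.

After a translation, the affine hull of $\dom L$ is a linear subspace $V$. Then $H(p)$ depends only on the projection of $p$ onto $V$, and the operators act separately on each translate of $V$. So we may assume that $V=\R^n$, that is,
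$$D:=\inter\dom L\neq\emptyset .$$
In this situation Theorem \ref{main2} says that $H$ is bilateral if and only if $n\leq1$ or $L$ is a strictly convex quadratic polynomial on $\R^n$. In the next three lemmas we assume that $n\geq2$ and that $H$ is bilateral for Lipschitz data.

\begin{Lem}\label{faces}
Every subdifferential $\partial H(p)$ is a segment or a point.
\end{Lem}

\begin{proof}
The Hamiltonians $H^\lambda(q)=\lambda[H(p+q/\lambda)-H(p)]$ have the Lagrangians $\lambda[L-\langle p,\cdot\rangle+H(p)]$, so they satisfy \eqref{id}. As $\lambda\to\infty$ they converge locally uniformly to the support function $H^\infty$ of $\partial H(p)$. By comparison, on $k$-Lipschitz functions the operators of $H^\lambda$ and $H^\infty$ differ by at most $t\max_{|q|\leq k}|H^\lambda-H^\infty|$. Hence the constant map $G\equiv\partial H(p)$ is bilateral, and Proposition \ref{nec} applies.
\end{proof}

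The next lemma is a nonsmooth, one-sided analogue of Loeper's maximum principle in optimal transport \cite{L}. As in that paper, we test with the envelope of two functions. Superlinearity of $L$ allows one of them to be arbitrarily steep.

\begin{Lem}\label{loeper}
Let $p\in\partial L(v)$ and $p_0\in\partial L(v_0)$. Let $Y\subset\R^n$ be finite, and suppose that $c:Y\to\R$ and
$$\langle p-p_0,y\rangle>0,\qquad c(y)<L(v_0+y)-L(v_0)\qquad\text{for all }y\in Y.$$
Then there is $\hat v$ such that $L$ is finite and affine on $[v,\hat v]$ and $L(\hat v+y)-L(\hat v)\geq c(y)$ for all $y\in Y$.
\end{Lem}

\begin{proof}
Subtracting a linear function from $L$, we may assume $p=0$. Put
$$f_k(x)=\langle p_0,x\rangle+k\min\{|x|,|x|^2\},\qquad\phi_k(y)=F_1f_k(v_0+y)-L(v_0).$$
With the nonnegative lower semicontinuous function $W(y)=L(v_0+y)-L(v_0)-\langle p_0,y\rangle$ we can write
$$\phi_k(y)=\langle p_0,y\rangle+\min_x\big\{k\min\{|x|,|x|^2\}+W(y-x)\big\}.$$
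Hence $\phi_k(0)=0$, $\phi_k(y)\leq\langle p_0,y\rangle+k|y|^2$, and $\phi_k(y)\to L(v_0+y)-L(v_0)$ as $k\to\infty$. Fix $k$ with $\phi_k\geq c$ on $Y$. Choose a small $\rho>0$ and then a large $\lambda>0$ so that
$$\chi(y)=-\lambda(\langle p_0,y\rangle+\rho|y|)\geq c(y)\quad\text{on }Y .$$
The function $\chi$ is the minimum of $\langle q,\cdot\rangle$ over $q$ in a closed ball. We have $F_1(\langle q,\cdot\rangle+H(q))=\langle q,\cdot\rangle$, and $F_1$ commutes with infima and translations. Therefore $g=\phi_k\wedge\chi$ equals $F_1f$ for some Lipschitz $f$.

We have $g(0)=0$ and $g\geq c$ on $Y$. Moreover $g(y)\leq0$ for $|y|\leq\rho/k$, because $\chi(y)>0$ implies $\phi_k(y)\leq-\rho|y|+k|y|^2$. Since $v$ minimizes $L$, the function $g$ is Lipschitz and $L$ is superlinear, there is $\tau\in(0,1)$ such that
$$g(y)\leq\tau[L(v+y/\tau)-L(v)]\quad\text{for all }y\in\R^n .$$
Thus $B_\tau g(-\tau v)=-\tau L(v)$. By \eqref{id}, also $F_{1-\tau}B_1g(-\tau v)=-\tau L(v)$. Let $v_1$ be a minimizing velocity in the last expression, and put $\hat v=\tau v+(1-\tau)v_1$. For all $y$ we obtain
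$$g(y)-L(\hat v+y)\leq B_1g(-\hat v)=-\tau L(v)-(1-\tau)L(v_1)\leq-L(\hat v).$$
For $y=0$ equality holds throughout, so $L$ is affine on $[v,v_1]$. For $y\in Y$ we get the required inequalities.
\end{proof}

\begin{Lem}\label{strict}
The function $L$ is strictly convex in $D$.
\end{Lem}

\begin{proof}
Suppose that $L$ is affine on a nondegenerate segment in $D$, and let $p$ be a subgradient at its midpoint. By Lemma \ref{faces}, $\Sigma=\partial H(p)$ is a compact segment containing the given one. Its relative interior lies in $D$. We may normalize so that $p=0$, $L\geq0$ and $\Sigma=\{L=0\}=[-1,1]\ee_1$, where $\ee_1,\dots,\ee_n$ is the standard basis.

We claim that if $L$ is finite and affine on $[0,\hat v]$, then $\hat v\in\Sigma$. Take $p'\in\partial L(\hat v/2)$. Then $[0,\hat v]\subset\partial H(p')$. In particular $p'\in\partial L(0)$, so $p'\perp\ee_1$ and $\Sigma\subset\partial H(p')$. By Lemma \ref{faces}, $\hat v\in\R\ee_1$. Hence $L(\hat v)=\langle p',\hat v\rangle=0$, as claimed.

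Let $C$ be a Lipschitz constant of $L$ near $[-\frac12,\frac12]\ee_1$ and fix $r>C$. For $\kappa>0$ put $p_\kappa=r\ee_2-\kappa\ee_1$ and choose $v_\kappa\in\partial H(p_\kappa)$. Along a sequence $\kappa\to0$ we have $v_\kappa\to\bar v\in\partial H(r\ee_2)$ and $L(v_\kappa)=\langle p_\kappa,v_\kappa\rangle-H(p_\kappa)\to L(\bar v)$. By monotonicity of $\partial H$, the point $\bar v$ has the least first coordinate in $\partial H(r\ee_2)$. Therefore $L(\bar v-\frac12\ee_1)>L(\bar v)$. The vectors
$$y_+=\frac12\ee_1+\frac\kappa{4r}\ee_2,\qquad y_-=-\frac12\ee_1-\frac\kappa r\ee_2$$
satisfy $\langle p_\kappa,y_\pm\rangle<0$. For small $\kappa$ in our sequence, lower semicontinuity gives $L(v_\kappa+y_-)-L(v_\kappa)>C\kappa/r$. The subgradient inequalities at $\bar v$ and $v_\kappa$ give
$$L(v_\kappa+y_+)-L(v_\kappa)\geq\langle r\ee_2,v_\kappa+y_+-\bar v\rangle+\langle p_\kappa,\bar v-v_\kappa\rangle=\frac\kappa4+o(\kappa)>\frac{C\kappa}{4r}.$$
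By Lemma \ref{loeper} with $v=0$ and $v_0=v_\kappa$, there is $\hat v\in\Sigma$ such that
$$L(\hat v+y_+)>\frac{C\kappa}{4r}\qquad\text{and}\qquad L(\hat v+y_-)>\frac{C\kappa}r .$$
By the choice of $C$, the first inequality is impossible if $\hat v\in[-1,0]\ee_1$, and the second is impossible if $\hat v\in[0,1]\ee_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\emph{Necessity.} Let $n\geq2$ and let $H$ be bilateral. Choose $p(v)\in\partial L(v)$ for $v\in D$. By Lemma \ref{strict}, for $v\in D$ the point $\hat v$ in Lemma \ref{loeper} equals $v$. Hence, for $v,v_0\in D$ and $y\in\R^n$,
\begin{equation}\label{star}
\langle p(v)-p(v_0),y\rangle>0\ \Longrightarrow\ L(v+y)-L(v)\geq L(v_0+y)-L(v_0).
\end{equation}

Fix $v\in D$. For $d,y$ in a small ball around $0$ put
$$\Delta(d,y)=L(v+d+y)-L(v+d)-L(v+y)+L(v).$$
Let $d\neq0$ and $\eta=p(v+d)-p(v)$, so that $\langle\eta,d\rangle>0$. By \eqref{star}, $\pm\langle\eta,y\rangle>0$ implies $\pm\Delta(d,y)\geq0$. The function $\Delta(d,\cdot)$ is continuous, and it is strictly increasing in the direction $d$ by strict convexity. Consequently
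$$\Delta(d,y)=0\iff\langle\eta,y\rangle=0 .$$
So the relation $\Delta(d,y)=0$ is preserved by rescaling $y$. Since $\Delta$ is symmetric, it is also preserved by rescaling $d$.

Fix a two-dimensional subspace $\Pi$. For every small $d\in\Pi\setminus\{0\}$ there is a small $y\in\Pi\setminus\{0\}$ orthogonal to $\eta$. It is independent of $d$, and $\Delta(rd,sy)=0$ for $|r|,|s|\leq1$. This means that
$$L(v+rd+sy)=\phi(r)+\psi(s)$$
with strictly convex functions $\phi,\psi$. Apply the same argument to $d'=(d+y)/2$. We get a nonzero vector $y'=\alpha d+\beta y$ such that $\partial_{d'}\partial_{y'}L=0$ near $v$, in the sense of distributions on $v+\Pi$. That is, $\alpha\phi''(r)+\beta\psi''(s)=0$ near the origin. Strict convexity forces $\alpha\beta\neq0$, so $\phi''$ is constant near $0$. The point $v$ and the direction of $d$ were arbitrary. Thus $L$ is quadratic on every segment in $D$, and $\partial_d^3L=0$ in $D$ for every $d$. By polarization, $L$ agrees on $D$ with a quadratic polynomial. Its Hessian $Q$ is positive definite.

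Suppose that $D$ has a boundary point $m$, and let $\nu$ be an outer normal there. As $n\geq2$, there is $v\in D$ such that $Q(v-m)$ and $\nu$ are independent. Choose a small $y$ with $v+y\in D$, $\langle\nu,y\rangle>0$ and $\langle Q(v-m),y\rangle>0$. For $v_0\in D$ close to $m$, \eqref{star} gives $L(v_0+y)<\infty$, although $v_0+y\notin\overline D$. Hence $D=\R^n$.

\smallskip
\emph{Sufficiency.} The case $n=0$ is trivial. If $n=1$, then for given Lipschitz data we replace $H$ by a Lipschitz convex function and apply Corollary \ref{cor}(a). In the quadratic case we may assume $L(v)=|v|^2/2$. Let $(g_0,g_T)$ be a conjugate pair and $(t,z)\in(0,T)\times\R^n$. Let $x$ minimize $g_0+|z-\cdot|^2/(2t)$ and put $y=x+T(z-x)/t$. The function $g_0+|y-\cdot|^2/(2T)$ is convex, because $g_0=B_Tg_T$. It differs from the function just minimized by a smooth function with zero gradient at $x$, so it also attains its minimum at $x$. The straight trajectory from $x$ to $y$ is therefore calibrated. It passes through $(t,z)$, and \eqref{cal} gives $u=w$.
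\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
By the scaling $u\mapsto\lambda u(t/\lambda,x/\lambda)$, the property in question does not depend on $T$. A solution of class $C^1$ is also a backward solution, so it equals $w$. Hence the property implies that $H$ is bilateral for Lipschitz data. Since $n\geq2$ and $H$ is strictly convex, Theorem \ref{main2} shows that $H$ is quadratic. Conversely, if $H$ is quadratic, then $u=w$. By the Hopf-Lax formulas this function is locally semiconcave and locally semiconvex in $(0,T)\times\R^n$, so it is of class $C^1$.
\end{proof}

\end{document}
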